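# OPTIMAL STEPLENGTHS FOR FOOTPOINTS ON $C^3$ SURFACES – ORDERS OF CONVERGENCE WITHOUT SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This work starts from a question of Pottmann and Hofer [9]. They minimize a positive definite quadratic function on an $m$-dimensional surface $\Phi\subset\mathbb R^n$ by computing the footpoint $\mathbf p^*$ of a point $\mathbf p$ with a projected gradient algorithm. They ask whether a good choice of the steplength can make this algorithm quadratically convergent. To avoid second derivatives, they estimate a curvature from the development of a cone with vertex $\mathbf p$, and they expect nearly quadratic convergence.

We study how much any estimate of this kind can achieve. A *rule* may compute the steplength from all iterates so far and the tangent spaces at these points, with unlimited memory and exact arithmetic. Surfaces are of class $C^3$, in keeping with the error analysis in [9]. The footpoint is a nondegenerate minimum of the distance with distinct principal curvatures. We obtain the following R-orders of convergence.

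| dimension | order reached by our rule | order that no rule can exceed |
|---|---|---|
| $m=2$ | $\sqrt{5/3}=1.290\ldots$ | $\sqrt{5/3}$ |
| $m=3$ | $2^{1/4}=1.189\ldots$ | $2^{1/4}$ |
| $m\ge4$ | $2^{1/(4\lceil m/3\rceil)}$ | $(20/3)^{1/(3m)}$ |

The middle column holds on every such surface, for a set of starting points of density one at $\mathbf p^*$. The last column holds on suitable arbitrarily small $C^3$ perturbations of any such surface, for almost every starting point. For $m=2$ the steplengths are arbitrary real numbers, so the bound covers the rule of [9]. For $m\ge3$ the bound assumes that their absolute values stay away from $0$ and $\infty$.

The closest earlier work concerns particular rules. On quadratic functions of two variables, the steplength of Barzilai and Borwein [1] has R-order $\sqrt2$, and that of Yuan [13] terminates finitely. The behaviour of the former on quadratics in more variables is studied in [3, 6, 7]. Steplengths from Ritz values and harmonic Rayleigh quotients are proposed in [5, 4]. Lower bounds such as [8] concern predetermined steplengths in high dimension. We have found no published determination of the best order over all adaptive first order rules.

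We use several known ideas. Logarithms of eigencomponents are tracked as in Dai and Fletcher [3]. Bounding an order by perturbations which vanish at the sampled points goes back to work such as [2]. Gaussian measures under adaptive sampling are treated in [11], and averaging over a rank one perturbation is familiar from spectral theory [10].

*Key words and phrases.* footpoint, projected gradient algorithm, steplength, optimal order of convergence.

## 2. Steplengths via principal curvatures

Let $\Phi$ be a $C^3$ surface of dimension $m\ge2$, and let $d=\|\mathbf p-\mathbf p^*\|>0$. Project $\Phi$ orthogonally into the affine span of $\mathbf p$ and the tangent space at $\mathbf p^*$. Let $\kappa_i$ be the principal curvatures of the image at $\mathbf p^*$, for the normal pointing to $\mathbf p$. We call the footpoint *simple* if the numbers $\lambda_i=1-d\kappa_i$ satisfy $0<\lambda_1<\dots<\lambda_m$. This is assumed throughout.

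Fix an admissible projection in the sense of [9], given by a smooth submersion $\pi:U\to\mathbb R^m$ whose fibres are transversal to $\Phi$. Here $U$ is a small convex neighborhood of $\mathbf p^*$. We use $\mathsf u=\pi(\mathbf x)$ as parameter and write $\Phi$ as $\mathbf c(\mathsf u)$, with first fundamental form $G$. With $f=\frac12\|\mathbf c-\mathbf p\|^2$, the algorithm reads

$$\mathsf v_k=-G(\mathsf u_k)^{-1}\nabla f(\mathsf u_k),\qquad \mathsf u_{k+1}=\pi\big(\mathbf c(\mathsf u_k)+s_k\,D\mathbf c(\mathsf u_k)\,\mathsf v_k\big).$$

A run which leaves $U$ is abandoned. A rule gives $s_k$ as a Borel function of the points $\mathbf c(\mathsf u_0),\dots,\mathbf c(\mathsf u_k)$ and their tangent spaces. A run is *safeguarded* if $0<\inf|s_k|\le\sup|s_k|<\infty$.

Let $\mathbf p^*=\mathbf c(\mathsf u^*)$ and $e_k=\|\mathsf u_k-\mathsf u^*\|$. The *order* of a run with $e_k\to0$ is its R-order $\liminf_k(\log 1/e_k)^{1/k}$.

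The matrix $K(\mathsf u)=G^{-1}\nabla^2f$ is Lipschitz in $\mathsf u$ and self-adjoint with respect to $G$. By [9, Section 3.1], $K=K(\mathsf u^*)$ has the eigenvalues $\lambda_i$. Let $\mathsf w_i$ be $G(\mathsf u^*)$-orthonormal eigenvectors, and write

$$\mathsf u_k-\mathsf u^*=\sum_i y_i(k)\mathsf w_i,\qquad \Delta_k=\mathsf u_{k+1}-\mathsf u_k,\qquad \bar e_k=e_k+e_{k+1}.$$

We have $\mathsf v_k=-K(\mathsf u_k-\mathsf u^*)+O(e_k^2)$ and $\Delta_k=s_k\mathsf v_k+O(\|s_k\mathsf v_k\|^2)$. As $U$ is small, $\|\Delta_k\|$ is comparable to $|s_k|e_k$, and so $|s_k|e_k=O(\bar e_k)$. For arbitrary steplengths it follows that

$$\Delta_k=-s_k\big[K(\mathsf u_k-\mathsf u^*)+O(e_k\bar e_k)\big],\tag{1}$$

$$y_i(k+1)=(1-s_k\lambda_i)\,y_i(k)+O(\bar e_k^2).\tag{2}$$

If the curvatures are known, one can use $1/\lambda_1,\dots,1/\lambda_m$ in turn. Then (2) gives the classical estimate $e_{k+m}=O(e_k^2)$, so $m$ steps double the number of correct digits. A rule in our sense has to learn the $\lambda_i$ from the same steps with which it reduces the error.

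## 3. Footpoint computation with first order steplengths

Our rule first reduces error components which are already small. These steps move the iterate mainly along the large components, and thereby measure the corresponding curvatures. The large components are reduced afterwards. Each reduction is kept incomplete by a prescribed amount, so that all components have known size.

3.1. **Prescribing the size of the components.** Suppose that $e_0$ is small and

$$|y_i(0)|\ge e_0/\log(1/e_0),\qquad i=1,\dots,m.\tag{3}$$

These starting points have density one at $\mathsf u^*$. Put $\delta=\|\mathsf v_0\|$ and $L=\log(1/\delta)$. We say that the iterate $\mathsf u_k$ has *exponents* $a_1,\dots,a_m$ if

$$L^{-k-2}\le |y_i(k)|\,\delta^{-a_i}\le L^{k+2}\qquad\text{for all } i.$$

By $\tilde O(z)$ we denote a quantity bounded by $L^{C(k+1)}z$, with $C$ independent of $k$ and $\delta$. For fixed $c>0$, a quantity $\tilde O(\delta^{c(k+1)})$ tends to zero with $\delta$, uniformly in $k$.

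**Lemma 1.** *Let $\mathsf u_k$ have exponents $a_l$, and let $\mu=\lambda_i+\tilde O(\delta^p)$. Suppose that the numbers*

$$b-a_i,\qquad p-(b-a_i),\qquad 2\min_l a_l-\max(b,\max_l a_l)$$

*are at least $c(k+1)$. If $\delta$ is below a bound independent of $k$, the steplength*

$$s_k=(1-\delta^{\,b-a_i})/\mu\tag{4}$$

*raises $a_i$ to $b$ and keeps the other exponents. The idle step $s_k=-1$ keeps all exponents, provided $2\min a_l-\max a_l\ge c(k+1)$.*

*Proof.* For (4) we have $1-s_k\lambda_i=\delta^{b-a_i}+\tilde O(\delta^p)=\delta^{b-a_i}(1+o(1))$. The other factors $|1-s_k\lambda_l|$, and all factors of the idle step, lie between fixed positive constants. The remainder in (2) is $\tilde O(\delta^{2\min a_l})$, which is negligible in each component. Hence each normalized component changes by a factor between $1/L$ and $L$. ∎

For bounded steplengths, (2) yields the secant relation

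$$\mathsf z_k:=(\mathsf v_k-\mathsf v_{k+1})/s_k=K\mathsf v_k+O(e_k^2/|s_k|).\tag{5}$$

We begin with $m$ steps of length $1/L$. In the eigenbasis, the matrix $S=(\mathsf v_0,\dots,\mathsf v_{m-1})$ has the entries

$$-\lambda_iy_i(0)\big[(1-\lambda_i/L)^k+O(L\delta)\big].$$

The Vandermonde matrix occurring here has an inverse of norm $O(L^{m-1})$. Thus $\|S^{-1}\|=O(L^m/\delta)$, and $(\mathsf z_0,\dots,\mathsf z_{m-1})S^{-1}=K+O(L^{m+1}\delta)$. The ordered eigenvalues of this matrix are estimates $\mu_i=\lambda_i+\tilde O(\delta)$. All exponents of $\mathsf u_m$ equal $1$.

3.2. **The algorithm.** Let $(g,\sigma)=(2,5/3)$ if $m=2$, and $(g,\sigma)=(3,\sqrt2)$ if $m\ge3$. Split $\{1,\dots,m\}$ into $g$ nonempty groups $I_j$ of size at most $q=\lceil m/g\rceil$, with $j$ taken modulo $g$. Put

$$D_j=1+\frac{\sigma^j+j}{20},\qquad N_j=1+\frac{2\sigma^{j-1}+j+1}{20}.$$

**Algorithm 1.** *Computes steplengths from points and tangent spaces. Take the $m$ initial steps of 3.1. Using (4), raise the exponents of $I_0$ to $D_0$, those of $I_{-1}$ to $N_0$ and, if $g=3$, those of $I_1$ to $D_1$. Then perform the following cycle for $j=0,1,2,\dots$*

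(1) *Raise the exponents of $I_{j-1}$ from $N_j$ to $D_{j+g-1}$, using (4) with the current $\mu_i$. Fill up to $q$ steps with idle steps.*

(2) *If $j\ge2$, select the first $|I_l|$ steps of each cycle $l=j-g+1,\dots,j$. Define $\tilde K$ by $\tilde K\mathsf v_k=\mathsf z_k$ for these $m$ steps. Let $R$ be the span of the selected $\mathsf v_k$ of cycle $j$. For $i\in I_j$, let $\tilde{\mathsf w}$ be an eigenvector for the $i$-th eigenvalue of $\tilde K$, and let $\mathsf r$ be its orthogonal projection into $R$. With $G$ evaluated at the current point, set*

$$\mu_i=\frac{\tilde{\mathsf w}^TG\tilde K\mathsf r}{\tilde{\mathsf w}^TG\,\mathsf r}.\tag{6}$$

(3) *Raise the exponents of $I_j$ from $D_j$ to $N_{j+1}$. Fill up to $q$ steps with idle steps.*

The matrix $\tilde K$ is a secant matrix as in [12]. The two-sided Rayleigh quotient (6) improves its eigenvalues by using the self-adjointness of $K$.

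3.3. **Convergence analysis.** We show by induction that all steps produce the stated exponents. At the start of cycle $j$, the group $I_j$ then has exponent $D_j$ and $I_{j-1}$ has exponent $N_j$. For $g=3$, the remaining group has exponent $D_{j+1}$.

We have $N_j\le D_{j+1}\le D_{j+g-1}\le N_{j+1}$, and

$$\begin{aligned}
20(N_j-D_j)&=(2-\sigma)\sigma^{j-1}+1,\\
20(D_{j+g-1}-N_j)&=(\sigma^g-2)\sigma^{j-1}+g-2,\\
20(D_{j-1}+N_j-D_{j+g-1})&=(3-\sigma^g)\sigma^{j-1}+j+21-g,\\
20(2D_j-N_{j+1})&=j+18 .
\end{aligned}\tag{7}$$

Since $2<\sigma^g<3$, all four expressions are at least $c(k+1)$ during cycle $j$, for some $c>0$ depending only on $m$. Moreover,

$$20(D_{j-g+1}+2N_j-3D_j)=(\sigma^{1-g}+4/\sigma-3)\sigma^j+3-g\ \ge 0.\tag{8}$$

**Lemma 2.** *If the exponents are as stated up to the middle of cycle $j\ge2$, then (6) is well defined and $\mu_i=\lambda_i+\tilde O(\delta^{D_j})$.*

*Proof.* Let cycle $l$ start at time $k_0$, and consider its selected vectors $\delta^{-D_l}\mathsf v_k$. Their coordinates outside $I_l$ are $\tilde O(\delta^{N_l-D_l})$. For $i\in I_l$, the coordinates are

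$$-\lambda_iy_i(k_0)\delta^{-D_l}\Big[\prod_{k_0\le r<k}(1-s_r\lambda_i)+\tilde O(\delta^{D_l})\Big].$$

The products are polynomials in $\lambda_i$ of degrees $0,\dots,|I_l|-1$. Their coefficients are bounded, and their leading coefficients stay away from zero. Hence the matrix of their values has a bounded inverse.

For each $i\in I_l$ there is therefore a combination $\mathsf r_i$ of these vectors, with coefficients $\tilde O(1)$, such that

$$\mathsf r_i-\mathsf w_i=\tilde O(\delta^{N_l-D_l}).$$

In particular the selected vectors form a basis, and $\tilde K$ is defined. Put $H=\tilde K-K$. By (5), $H\mathsf r_i=\tilde O(\delta^{D_l})$. So $H=\tilde O(\delta^{D_{j-g+1}})$, and the restriction of $H$ to $R$ is $\tilde O(\delta^{D_j})$.

Now let $i\in I_j$ and $\omega=\delta^{N_j-D_j}$. Then

$$(\tilde K-\lambda_i)\mathsf w_i=H\mathsf w_i=\tilde O(\delta^{D_j}+\omega\,\delta^{D_{j-g+1}}).$$

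Since $\tilde K$ is close to $K$, its eigenvalues are real and separated, and its eigenbasis is well conditioned. After normalization, $\tilde{\mathsf w}-\mathsf w_i$ thus obeys the same bound. Consequently $\mathsf r-\mathsf w_i=\tilde O(\omega)$. In the inner product given by $G(\mathsf u^*)$,

$$\langle\tilde{\mathsf w},(\tilde K-\lambda_i)\mathsf r\rangle=\langle\tilde{\mathsf w},H\mathsf r\rangle+\langle\tilde{\mathsf w}-\mathsf w_i,(K-\lambda_i)(\mathsf r-\mathsf w_i)\rangle=\tilde O(\delta^{D_j}+\omega^2\delta^{D_{j-g+1}}).$$

By (8) this is $\tilde O(\delta^{D_j})$. The denominator in (6) is close to $1$, and evaluating $G$ at the current point causes another error $\tilde O(\delta^{D_j})$. ∎

Up to the middle of cycle $2$, all exponents lie in $[1,1.4]$, and Lemma 1 applies with $p=1$. Afterwards, by (7) and Lemma 2, it applies with $p=D_{j-1}$ in the first half of cycle $j$ and with $p=D_j$ in the second half. This completes the induction. A cycle has $2q$ steps, and $e_k=\tilde O(\delta^{D_j})$ during cycle $j$. Hence the order is at least $\sigma^{1/(2q)}$.

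**Theorem 1.** *Let $\mathbf p^*$ be a simple footpoint on a $C^3$ surface. For every sufficiently close starting point satisfying (3), Algorithm 1 produces a safeguarded run which converges to $\mathbf p^*$. Its order is at least $\sqrt{5/3}$ if $m=2$, and at least $2^{1/(4\lceil m/3\rceil)}$ if $m\ge3$.*

## 4. The limits of steplength selection

We now fix a rule and a $C^3$ surface $\Phi_0$ with a simple footpoint, and perturb $\Phi_0$ at random.

4.1. **Random surfaces.** Since $d>0$, the function $F=\frac12\|\mathbf x-\mathbf p\|^2$ has nonzero derivative along the fibre of $\pi$ at $\mathbf p^*$. So $(\mathsf u,F)$ extends to a smooth coordinate system $(\mathsf u,F,\mathsf u')$ on $U$. In these coordinates $\Phi_0$ is a graph $F=f_0(\mathsf u)$, $\mathsf u'=\varphi(\mathsf u)$.

Replacing $f_0$ by $f$ gives a surface $\Phi_f$. Its point and tangent space at $\mathsf u$ are determined by $\mathsf u$, $f(\mathsf u)$ and $\nabla f(\mathsf u)$. We call these values at $\mathsf u_0,\dots,\mathsf u_k$ the *data* at time $k$. They determine $s_k$ and $\mathsf u_{k+1}$.

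We may assume that $\pi(U)$ has diameter less than $1$. With independent standard normal variables $\xi_\nu$, put

$$f=f_0+\sum_{\nu\in\mathbb Z^m}\xi_\nu\phi_\nu,\qquad \phi_\nu(\mathsf u)=\vartheta\,\frac{\cos\nu\cdot\mathsf u+\sin\nu\cdot\mathsf u}{(2+|\nu|)^{3+m/2}\log^2(2+|\nu|)}.$$

We sum over the blocks $2^j\le2+|\nu|<2^{j+1}$. A derivative of order at most three of such a block has pointwise variance $O(j^{-4})$. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $O(2^{jm})$ points. The expected supremum is therefore $O(j^{-3/2})$, and the series converges almost surely in $C^3$.

For small $\vartheta>0$, the function $f$ lies with positive probability in any prescribed $C^3$ neighborhood $\mathcal N$ of $f_0$. We take $\mathcal N$ so small that Section 2 applies to all $\Phi_f$ with $f\in\mathcal N$. From now on $\mathsf u^*$, $\lambda_i$ and $\mathsf w_i$ refer to $\Phi_f$.

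For $h=\sum h_\nu\phi_\nu$ put $\|h\|_*^2=\sum h_\nu^2$. Fix a smooth function $\chi$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. A *bump* with centre $\mathsf a$ and radius $\rho\le1$ is the periodic extension of

$$h(\mathsf u)=\rho^3(Q\chi)\big((\mathsf u-\mathsf a)/\rho\big),$$

where $Q\ne0$ is a polynomial of degree at most two with coefficients in $[-1,1]$. Its Fourier coefficients are $O(\rho^{3+m}(1+\rho|\nu|)^{-l})$ for every $l$. Summation gives

$$\|h\|_*\le C\log^2(2/\rho).\tag{9}$$

**Lemma 3.** *Let $h$ be a bump which is determined by the data at time $k$ and vanishes with its gradient at $\mathsf u_0,\dots,\mathsf u_k$. Let $\Theta$ be a measurable functional, possibly depending on the data, with $\Theta(f+\xi h)=\Theta(f)+\xi\,\Theta'(f)$ for all real $\xi$. Then*

$$\Pr\big(\Theta'\ne0,\ \|h\|_*|\Theta|\le\eta|\Theta'|\big)\le\eta\qquad(\eta\ge0).$$

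*Proof.* Apart from known terms, the data are inner products of $(\xi_\nu)$ with vectors in $\ell^2$, each determined by the preceding data. The vector $(h_\nu)$ is orthogonal to all of them. Orthonormalize these vectors successively, with $(h_\nu)$ last.

By rotational invariance and induction, each new coordinate of $(\xi_\nu)$ is standard normal, and is independent of the earlier coordinates and of the remaining part. Hence $f=f^\perp+\xi h/\|h\|_*$, where $\xi$ is standard normal and independent of $f^\perp$ and the data. The event confines $\xi$ to an interval of length $2\eta$. ∎

4.2. **What the data do not determine.** Put $\varepsilon_k=\min_{j\le k}e_j$ and $A_k=\log(1/\varepsilon_k)$. We write $z\gtrsim z'$ if $z'\le Ck^2A_k^2\,z$ for all large $k$.

**Lemma 4.** *Fix $\mathsf u_0$. Almost surely, if $f\in\mathcal N$, no iterate equals $\mathsf u^*$, and a run converging to $\mathsf u^*$ satisfies the following for all $i$.*

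**(a)** $|y_i(k+1)|+\varepsilon_ke_{k+1}\gtrsim\varepsilon_k^2$.

**(b)** *If $k-m\le t<k$ and $V=\operatorname{span}(\Delta_{t+1},\dots,\Delta_{k-1})$, then*
$$|1-s_k\lambda_i|+e_k\gtrsim\varepsilon_t\operatorname{dist}(\mathsf w_i,V)^2 .$$

**(c)** *If $8e_{k+1}\le4e_{k-1}\le\varepsilon':=\min(\varepsilon_{k-2},e_k)$, then $|y_i(k+1)|+\varepsilon'e_{k+1}\gtrsim\varepsilon'e_{k-1}$.*

*Proof.* For each $k$ we use a bounded number of bumps, defined from the data whenever their radius is positive. Lemma 3 with $\eta=k^{-2}$, (9) and the Borel–Cantelli lemma give $|\Theta|\gtrsim|\Theta'|$ whenever $\rho\ge\varepsilon_k/2$. Let $\lambda_i(\mathsf u)$ and $\mathsf w_i(\mathsf u)$ be the ordered eigenvalues and measurably chosen $G$-orthonormal eigenvectors of $K(\mathsf u)$. Near $\mathsf u^*$ they are Lipschitz, up to the signs of the vectors.

(a) Take the centre $\mathsf u_{k+1}$, and let $\rho$ be its distance to the nearest earlier iterate $\mathsf b$. Take $Q(z)=z_l$ for $l=1,\dots,m$. Lemma 3 with $\eta=0$ and $\Theta=\partial_lf(\mathsf u_{k+1})$ shows that $\nabla f\neq0$ at each new point, almost surely. The same holds at $\mathsf u_0$. Thus no iterate equals $\mathsf u^*$.

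Adding multiples of the bump does not change $K(\mathsf b)$. So we may use

$$\Theta=\mathsf w_i(\mathsf b)\cdot\nabla f(\mathsf u_{k+1}).$$

Claim (a) is trivial unless $e_{k+1}\le\varepsilon_k/2$. In that case $\varepsilon_k/2\le\rho\le2\varepsilon_k$, and Taylor expansion gives

$$|\Theta|\le C\big(|y_i(k+1)|+\rho\,e_{k+1}\big).\tag{10}$$

For some $l$ we have $|\Theta'|\ge c\rho^2$, which proves (a).

(c) Take the centre $\mathsf u_{k-1}$. Let $\mathsf b$ be the nearest of $\mathsf u_0,\dots,\mathsf u_{k-2},\mathsf u_k$, at distance $\rho$. Use $Q(z)=z_lz_{l'}$ and the same formula for $\Theta$. Under the hypothesis, $\frac34\varepsilon'\le\rho\le\frac54\varepsilon'$ and $e_{k-1}/2\le\|\mathsf u_{k+1}-\mathsf u_{k-1}\|\le\rho/2$. Hence (10) holds, and $|\Theta'|\ge c\rho\,e_{k-1}$ for some pair $l,l'$.

(b) Take the centre $\mathsf u_k$, and let $\rho$ be its distance to $\{\mathsf u_0,\dots,\mathsf u_t\}$. Use $Q(z)=\frac12(\mathsf n\cdot z)^2$, where $\mathsf n$ runs through an orthonormal basis of $V^\perp$. This bump vanishes with its gradient at $\mathsf u_0,\dots,\mathsf u_k$. Its Hessian at $\mathsf u_k$ is $\rho\,\mathsf n\mathsf n^T$, of rank one. So $\Theta=\det(I-s_kK(\mathsf u_k))$ is affine along the bump, with

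$$\Theta'=-s_k\rho\sum_l(\mathsf n\cdot\mathsf w_l(\mathsf u_k))^2\prod_{l'\ne l}(1-s_k\lambda_{l'}(\mathsf u_k)).$$

The claim is trivial unless $e_k\le\varepsilon_t/2$ and $|1-s_k\lambda_i|$ is below a small constant. Then $\rho\ge\varepsilon_t/2$. Moreover, $|s_k|$ and the absolute values of the factors with $l'\ne i$ lie between positive constants. With $\zeta=|1-s_k\lambda_i|+e_k$ we obtain

$$|\Theta|\le C\zeta,\qquad |\Theta'|\ge c\rho(\mathsf n\cdot\mathsf w_i)^2-C\zeta .$$

Hence $\zeta\gtrsim\rho(\mathsf n\cdot\mathsf w_i)^2$, and summation over $\mathsf n$ gives (b). ∎

By Fubini's theorem, for almost every $f\in\mathcal N$ the conclusions of Lemma 4 hold for almost every $\mathsf u_0$. From now on we fix such a run, of order greater than one. The rest of the argument is deterministic.

4.3. **Passage to exponents.** The numbers $A_k$ grow at least exponentially, and (a) gives $A_{k+1}\le(2+o(1))A_k$. Along a sequence of times $t\to\infty$, define

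$$\operatorname{ord}z=\lim\frac{\log(1/|z_t|)}{A_t}.$$

Only finitely many quantities will occur. We pass to a subsequence on which their limits exist in $[-\infty,\infty]$ and all discrete choices are constant. The factor hidden in $\gtrsim$ has $\operatorname{ord}$ zero. Put

$$\alpha_j=\operatorname{ord}\varepsilon_{t+j},\qquad a_i(j)=\operatorname{ord}\big(|y_i(t+j)|+e_{t+j}^2\big).$$

Then $1=\alpha_0\le\alpha_1\le\dots$. Also $\min_ia_i(j)=\operatorname{ord}e_{t+j}\le\alpha_j$, with equality if $\alpha_j>\alpha_{j-1}$. By (a), either $\operatorname{ord}y_i(t+j+1)\le2\alpha_j$ or $\operatorname{ord}e_{t+j+1}\le\alpha_j$. In both cases

$$a_i(j+1)\le2\alpha_j.\tag{11}$$

*Step $j$* leads from $\mathsf u_{t+j}$ to $\mathsf u_{t+j+1}$. Its *target* is an index $i$ minimizing $|1-s_{t+j}\lambda_i|$. For all other indices this factor stays away from zero. We call the step *tame* if

$$\operatorname{ord}e_{t+j}=\alpha_j\le\operatorname{ord}e_{t+j+1}.$$

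In a safeguarded run, $e_{k+1}\le Ce_k$ and hence $e_k\le C^k\varepsilon_k$. So all its steps are tame.

Let $D$, $E$ and $N$ denote the smallest, second smallest and largest of the numbers $a_i(1)$. By (11), $N\le2$.

**Lemma 5.** *If step $j$ is tame, then $a_i(j+1)\le a_i(j)$ for every $i$ other than its target.*

*Suppose further that $N<2D$, that $j\le m$, and that steps $1,\dots,j$ are tame. If $j\ge3$, let the run be safeguarded. Let the target $i$ of step $j$ differ from those of steps $1,\dots,j-1$, and put $a=a_i(1)$. Then $\alpha_j\le a$ and*

$$a_i(j+1)\le\min(2a,\ 1+2N-a).\tag{12}$$

*For $j=1$ and $j=2$, respectively, we also have*

$$a_i(2)\le a+1,\qquad a_i(3)\le a+1+2\max(E-a,0).\tag{13}$$

*Proof.* With $k=t+j$, equation (2) gives

$$(|1-s_k\lambda_i|+e_k)(|y_i(k)|+e_k^2)\le|y_i(k+1)|+O(\bar e_k^2).$$

By tameness and (11), $\operatorname{ord}\bar e_k^2=2\alpha_j\ge a_i(j+1)$. Therefore

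$$a_i(j+1)\le a_i(j)+\operatorname{ord}(|1-s_k\lambda_i|+e_k).$$

This proves the first assertion. In the second situation it follows that $\alpha_j\le a_i(j)\le a$, and (11) gives the bound $2a$. By (b),

$$a_i(j+1)\le a+1+2\operatorname{ord}\operatorname{dist}(\mathsf w_i,V),\qquad V=\operatorname{span}(\Delta_{t+1},\dots,\Delta_{t+j-1}).$$

Since $N<2D$, we have $\operatorname{ord}y_l(t+1)=a_l(1)$ for all $l$.

If $V=\{0\}$, the distance is constant. If $j=2$ and $V\neq\{0\}$, then by (1) the line $V$ is spanned by a vector whose coordinates have $\operatorname{ord}$ equal to $a_l(1)$. So the distance has $\operatorname{ord}$ equal to $\min_{l\ne i}a_l(1)-D=\max(E-a,0)$. This proves (13), which implies (12) for $j\le2$.

Let $j\ge3$. We may assume that the steplengths converge to nonzero limits. By (1) and (2), for $1\le r<j$ the vector $-\Delta_{t+r}/s_{t+r}$ has the coordinates

$$\lambda_ly_l(t+1)\,[P_r(\lambda_l)+o(1)],$$

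where $P_r$ is a polynomial of exact degree $r-1\le m-2$. A nonzero polynomial of degree at most $m-2$ cannot vanish at $m-1$ points. Hence the vectors $(P_r(\lambda_l))_l$ and the $i$-th unit vector are linearly independent.

Consequently there are bounded numbers $n_l$, with $n_i=1$, such that the functional

$$\sum_l x_l\mathsf w_l\ \mapsto\ \sum_l\frac{n_lx_l}{\lambda_ly_l(t+1)}$$

vanishes on $V$. Comparing its value at $\mathsf w_i$ with its norm gives $\operatorname{ord}\operatorname{dist}(\mathsf w_i,V)\le N-a$. ∎

To bound the order by $\tau$, we shall find numbers $\Psi_t\ge A_t$, of size $O(A_t)$, with the following property. Along every subsequence as above, the limits $\psi_j=\lim\Psi_{t+j}/A_t$ satisfy

$$\psi_j\le\tau^j\psi_0\quad\text{for some } 1\le j\le2m.\tag{14}$$

This suffices. Indeed, for $\tau'>\tau$, every large $t$ then admits $j\le2m$ with $\Psi_{t+j}\le\tau'^{\,j}\Psi_t$. Iteration and the monotonicity of $A_k$ give $A_k=O(\tau'^{\,k})$.

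We will also use the inequality

$$\alpha+2\min(2\alpha,X-\alpha)\le\alpha+\tfrac13(2\alpha)+\tfrac53(X-\alpha)=\tfrac53X.\tag{15}$$

4.4. **Surfaces of dimension two.** Let $m=2$ and $\tau=\sqrt{5/3}$. No assumption is made on the steplengths. Call $t$ a *jump* if $A_{t+1}\ge1.05A_t$. At a jump put

$$\Psi_t=A_t+2\max_i\log\frac1{|y_i(t+1)|+e_{t+1}^2},$$

and otherwise put $\Psi_t=5A_t$. By (11), $\psi_j\le5\alpha_j$ in both cases.

If the times $t$ are not jumps, then $\psi_1\le1.05\psi_0$, and (14) holds. So let them be jumps. Then $D=\alpha_1>1$, $N\le2<2D$, and $\psi_0=X:=1+2N$. If $\alpha_3\le1.05N$, then

$$\psi_3\le5.25N\le2.1X<\tau^3X.$$

We may therefore assume $\alpha_3>1.05N$.

We have $\alpha_2\le N$. This is clear if $\alpha_2=\alpha_1$. Otherwise step 1 is tame, and we apply Lemma 5 to the index which is not its target. It follows that $t+2$ is a jump and that $\operatorname{ord}e_{t+3}=\alpha_3>N$. We claim that

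$$a_i(3)\le X-\alpha_2,\qquad i=1,2.\tag{16}$$

Note that $N+1=X-N\le X-\alpha_2$. There are three cases.

**(i)** Let $\operatorname{ord}e_{t+2}\le1$. Then Lemma 4(c) applies with $k=t+2$ and $\operatorname{ord}\varepsilon'=1$. Since $\operatorname{ord}e_{t+3}>D$, it gives $a_i(3)\le1+D\le1+N$.

**(ii)** Let $1<\operatorname{ord}e_{t+2}<D$. Then $e_{t+2}/e_{t+1}\to\infty$, so $|s_{t+1}|\to\infty$. The remainders in (2) for steps 1 and 2 have $\operatorname{ord}$ greater than $2$, whereas $\operatorname{ord}y_i(t+1)\le N\le2$. For the index which is not the target of step 2, both multipliers stay away from zero. Hence $\operatorname{ord}y_i(t+3)\le N$, which contradicts $\operatorname{ord}e_{t+3}>N$.

**(iii)** Let $\operatorname{ord}e_{t+2}\ge D$. Then steps 1 and 2 are tame. Their targets differ, because $\alpha_3>N$. By Lemma 5, the first target has $a_i(3)\le N+1$. The second has $a_i(3)\le X-a_i(1)\le X-\alpha_2$.

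This proves (16). Together with (11) and (15), it gives

$$\psi_2=\alpha_2+2\max_ia_i(3)\le\tfrac53X=\tau^2\psi_0.$$

**Theorem 2.** *Let $\Phi_0$ be a two-dimensional $C^3$ surface with a simple footpoint. For every rule there are surfaces, arbitrarily close to $\Phi_0$ in $C^3$, on which the following holds. The starting points whose run converges to the footpoint with order greater than $\sqrt{5/3}$ form a null set.*

4.5. **Surfaces of dimension three.** Let $m=3$ and $\tau=2^{1/4}$, and let the run be safeguarded. For numbers $P$ and $D\le E\le N$ define

$$M=\max(N,\tfrac85P),\qquad T=\min\big(2D,\tfrac23(P+2E)\big),$$

$$X=P+2M,\qquad Y=M+2T,\qquad \Psi=\max(X,\tau^{-3}Y).$$

Let $\Psi_t$ be the value at $P=A_t$ and the sorted numbers $-\log(|y_i(t+1)|+e_{t+1}^2)$. By homogeneity, $\psi_j$ is the value at $P=\alpha_j$ and the sorted $a_i(j+1)$. From (11) we get $\psi_j\le\frac{26}3\tau^{-3}\alpha_j<5.2\,\alpha_j$.

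Unprimed letters now refer to $j=0$. Thus $P=1$, $X\ge4.2$ and $M\le0.4X$.

If $N\ge2D$, then $D=\alpha_1=1$ and $N=2$, so $\psi_1<5.2<\tau\psi_0$. Otherwise Lemma 5 applies. Consider an index with $a_i(1)=a$ which is a target for the first time in step $1$, $2$ or $3$. Its new exponent is at most

$$M+1,\qquad \max(M+1,T),\qquad X-a,\tag{17}$$

respectively. For step 2, a value above $M+1$ requires $a=D<E$, and is then at most $\min(2D,1+2E-D)\le T$. We distinguish two cases.

**(i)** *Some index is not a target in steps 1, 2, 3.* Then $\alpha_4\le M$. Let primes refer to $j=4$. By (11), $M'\le2M$ and $X'\le5M\le2X$. Also $Y'\le2M+4D'$.

If $D'\le T$, then $Y'\le2Y$. If $D'\le M+1$, then $Y'\le3X+1<3.24X$.

Otherwise all $a_i(5)$ exceed $\max(M+1,T)$. The omitted index must then be the target of step 4, and both other indices occur as targets in steps 1, 2, 3. One of them occurs exactly once. By (17), this happens in step 3. Let $a$ be its initial exponent, so that $D'\le X-a$. Both of these indices have $a_i(5)\le a_i(4)\le2\alpha_3\le2a$, and hence $E'\le2a$. Bounding the minimum in $T'$ by a weighted mean, we obtain

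$$Y'\le2M+\tfrac47\cdot4(X-a)+\tfrac37\cdot\tfrac43(M+4a)=\frac{18M+16X}7<3.32X .$$

Since $2\tau^3>3.36$, every alternative gives $\psi_4\le2\psi_0=\tau^4\psi_0$.

**(ii)** *The first three targets are distinct.* Let $b_1,b_2,b_3$ be their exponents $a_i(4)$, in the order of the steps. Let $a$ be the initial exponent of the third target, so that $\alpha_3\le a\le M$. Let primes refer to $j=3$. By (11), (17) and $M+1=X-M$,

$$M'\le\max\big(\min(2\alpha_3,X-\alpha_3),\ T,\ \tfrac85\alpha_3\big).\tag{18}$$

Using (15) and $\tau^3>1.68$, we get

$$X'=\alpha_3+2M'\le\max\big(\tfrac53X,\ Y,\ 1.68X\big)\le\tau^3\psi_0.$$

Next we show that

$$Y'\le M'+\tfrac43a+\tfrac83E'\le\tfrac13(8X+2).\tag{19}$$

The first inequality follows from the definition. By (18), $M'\le\frac23X$. If $E'\le M+1$, the middle expression is thus at most $\frac23X+\frac43M+\frac83(M+1)$, which equals the right-hand side.

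If $E'>M+1$, then $b_2$ and $b_3$ both exceed $M+1\ge b_1$. The second target therefore had the smallest initial exponent, so $a\ge E$ and $b_2\le S:=\frac23(1+2a)$. Since $a\le2$, we also have $\frac85\alpha_3\le S$. Hence $M'\le\max(S,X-a)$ and $E'\le\min(S,X-a)$. The middle expression in (19) is then at most

$$S+\tfrac43a+\tfrac83(X-a)=\tfrac13(8X+2).$$

This proves (19). As $X\ge4.2$, it gives $Y'<2.826X<\tau^6X$. Thus $\psi_3\le\tau^3\psi_0$, and (14) holds in all cases.

4.6. **Surfaces of arbitrary dimension.** Let the run be safeguarded, and take $\Psi_t=A_t$ and $\tau=(20/3)^{1/(3m)}$. If $\alpha_1=1$, then (14) holds. Otherwise $N\le2<2D$, and Lemma 5 applies.

If $r\ge1$ indices satisfy $a_i(j)\le\beta$, then $\alpha_{j+r-1}\le\beta$, because one of them is not a target in the next $r-1$ steps. In particular $\alpha_m\le2$.

Let $x<m$ indices be missed by the targets of steps $1,\dots,m$. They have $a_i(m+1)\le2$. Hence $\alpha_{m+x}\le2$, and this is also true for $x=0$.

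At most $x$ indices are targets more than once in these steps. An index which is a target exactly once satisfies, by (12),

$$a_i(m+1)\le\min(2a,5-a)\le\tfrac{10}3.$$

So at least $m-x$ indices have $a_i(m+1)\le10/3$, which gives $\alpha_{2m-x}\le10/3$. Therefore

$$\alpha_{m+x}\,\alpha_{2m-x}\le\tfrac{20}3=\tau^{m+x}\,\tau^{2m-x},$$

and (14) holds for $j=m+x$ or for $j=2m-x$. Together with 4.5, this proves the following.

**Theorem 3.** *Let $\Phi_0$ be a $C^3$ surface of dimension $m\ge3$ with a simple footpoint. Put $\tau=2^{1/4}$ if $m=3$, and $\tau=(20/3)^{1/(3m)}$ if $m\ge4$. For every rule there are surfaces, arbitrarily close to $\Phi_0$ in $C^3$, on which the following holds. The starting points whose run is safeguarded and converges to the footpoint with order greater than $\tau$ form a null set.*

4.7. **Summary for the constrained minimization problem.** A positive definite quadratic function is, up to a constant, a squared distance in a suitable Euclidean metric. So the theorems apply to the minimization problem of [9].

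At order $\tau$, doubling the number of correct digits asymptotically takes $\log2/\log\tau$ steps. With known curvatures, $m$ steps suffice. With points and tangent spaces only, the optimal number on $C^3$ surfaces is $2.71\ldots$ for $m=2$. For safeguarded rules it is exactly $4$ for $m=3$, and it lies between $1.09\,m$ and $4\lceil m/3\rceil$ for $m\ge4$.

We have not determined the exact value for $m\ge4$, nor whether the safeguard in Theorem 3 can be dropped. Theorems 2 and 3 make no claim about classes of surfaces smoother than $C^3$.
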